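\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dir}{\mathrm{DIR}}
\newcommand{\ind}{\mathrm{IND}}
\newcommand{\tot}{\mathrm{TOT}}
\newcommand{\Kol}{d_{\mathrm{Kol}}}
\newcommand{\md}{\mathsf{d}}

\begin{document}

\title{\bf Sharp normal approximation for eigenvector-adjusted treatment effect estimators under non-additive network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigenvector adjustment makes it possible to estimate indirect and total treatment effects from a Bernoulli trial on a dense network. Lu, Li and Liu (2024) proved a design-based central limit theorem for the adjusted estimators when every outcome is additive in the treatments and the number of regressors is fixed. We remove both restrictions and determine the rate of convergence. Outcomes may contain interactions of every order, and only their first differences are controlled. Suppose that the network has density $\rho_N$ and that no degree exceeds a constant multiple of the average. The standardized estimator with $K$ regressors is then within $O(K\rho_N^{1/2})$ of the normal law in Kolmogorov distance, provided that its oracle variance is at least of order $\rho_N$. This order is sharp in both $K$ and $\rho_N$. For general networks the bound contains a term for hubs that act non-additively, and this term is also sharp. Finally, we show that the Wald interval designed for additive outcomes can have coverage tending to zero, and we give a conservative interval based on a bound for the strength of interference.
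\end{abstract}

\section{Introduction}

In an experiment on a network, treating one unit may change the outcomes of its neighbors. \citet{hu2022} defined average direct and indirect effects for this setting and gave unbiased Horvitz--Thompson estimators of them under Bernoulli trials. With $N$ units and network density $\rho_N$, the estimator of the indirect effect typically has variance of order $N\rho_N^2$. It therefore fails to be consistent once the average degree reaches $N^{1/2}$. \citet{li2022} showed, in a low-rank graphon model, that balancing the leading eigenvectors of the network brings the variance down to order $\rho_N$.

\citet{lu2024} turned this idea into a regression adjustment and analyzed it with the network and the potential outcomes held fixed. Their Theorem 5 states that the eigenvector-adjusted (EV-adjusted) estimators are asymptotically normal throughout the range $\rho_N\to0$. Their Theorem 1 is the corresponding statement without adjustment. Both results assume the heterogeneous additive treatment effect (HATE) model, in which each outcome is an affine function of the treatments. The leading term of each estimator is then a polynomial of degree two, to which the theory of homogeneous sums \citep{koike2023} applies.

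Additivity, however, excludes saturation, congestion and complementarity between neighbors. These features cannot in general be treated as small errors. After adjustment, interactions can contribute to the variance at the leading order $\rho_N$, and Section~\ref{sec:market} gives an example in which they account for all of it. Theorem 5 of \citet{lu2024} also fixes the number of regressors and gives no rate, although their simulations show a bias that grows as eigenvectors are added.

We make three contributions. First, Theorem~\ref{thm:main} gives a finite-sample Berry--Esseen bound for the EV-adjusted estimators without additivity. It assumes no anonymity, no smoothness and no decay of higher-order interactions. The network that carries the interference may be hidden, and the number $K$ of regressors may grow. Theorems 1 and 5 of \citet{lu2024} are special cases.

Second, Theorem~\ref{thm:sharp} shows that the bound is sharp. For networks with comparable degrees, the worst-case error is of order $\min\{1,K\rho_N^{1/2}\}$. Thus the estimators tolerate $o(\rho_N^{-1/2})$ regressors and, in general, no more. Non-additivity also creates a new obstruction: if a few treatments interact with others in the outcomes of a positive fraction of the population, the limit need not be normal. Our bound accounts for this at the correct order.

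Third, we study inference. The variance estimator of \citet{lu2024}, which is conservative under the HATE model after doubling, can be too small by a diverging factor outside that model. Theorem~\ref{thm:ci} gives a valid interval whose length preserves the rate gained by adjustment. It requires the analyst to supply a bound on the strength of interference.

Several papers allow non-additive outcomes under other restrictions. \citet{li2022} assume a random graph and outcomes that are smooth functions of the treated fraction of neighbors. \citet{park2026} prove a design-based limit theorem for the direct effect under anonymous interference. Dependency graph bounds \citep{chin2018,janisch2024} need most pairs of outcomes to be independent, which fails when most pairs of units share a neighbor. The closest recent work is \citet{yu2026}, who study cross-fitted adjustment with possibly many covariates. Their central limit theorem for the indirect effect assumes that interactions among $k$ neighbors of a unit of degree $N_i$ are $O(k!/N_i^k)$, that a vanishing fraction of pairs share a neighbor, that degrees are at most a constant multiple of the average, and that the variance is at least of order $N\rho_N^2$. Theorem~\ref{thm:main} needs none of these four conditions. \citet{yu2026} attribute the unadjusted case to 2026 work of Lu, Li and Liu, which also considers eigenvector adjustment. We know that work only through their account.

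Our proof uses Stein's method for functions of independent variables \citep{chatterjee2008}, with the Clark--Ocone covariance formula as in \citet{privault2015}. We pass to the Kolmogorov distance by the monotonicity argument of \citet{shao2019} and \citet{eichelsbacher2023}, and treat the regression error as a perturbation in the spirit of \citet{chen2007}. The new step is Lemma~\ref{lem:kernel}, which bounds the variance of the Stein kernel using only first differences of the outcomes.

Section~\ref{sec:frame} sets out the framework, and Section~\ref{sec:est} defines the estimators and bounds their variances. Section~\ref{sec:clt} contains the main results. Section~\ref{sec:app} applies them to partial interference and to a two-sided marketplace, and Section~\ref{sec:con} concludes. All proofs are in the Supplementary Material.

\section{Framework and notation}\label{sec:frame}

Units $i=1,\ldots,N$ receive independent treatments $Z_i\sim\operatorname{Bernoulli}(r_1)$, where $r_1\in(0,1)$ is fixed and $r_0=1-r_1$. The potential outcomes $Y_i(\bs z)$, $\bs z\in\{0,1\}^N$, are nonrandom, and we observe $Y_i=Y_i(\bs Z)$. We also observe a directed network with adjacency matrix $\bs E\in\{0,1\}^{N\times N}$, where $E_{ii}=0$. We assume that $Y_i(\bs z)$ depends only on $z_i$ and on those $z_j$ with $E_{ij}=1$. It may depend on an unknown subset of them, so hidden subnetworks are allowed. The degrees and the density are
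\[
N_i=\sum_jE_{ij},\qquad M_j=\sum_iE_{ij},\qquad \rho_N=N^{-2}\sum_iN_i .
\]

Let $\delta_jY_i=Y_i|_{Z_j=1}-Y_i|_{Z_j=0}$ be the effect on unit $i$ of treating unit $j$. It is a function of the other treatments. Following \citet{hu2022}, the direct, indirect and total effects are
\[
\tau_\dir=\frac1N\sum_i\E(\delta_iY_i),\qquad
\tau_\ind=\frac1N\sum_{i,j}E_{ij}\,\E(\delta_jY_i),\qquad
\tau_\tot=\tau_\dir+\tau_\ind .
\]

\begin{remark}
The HATE model is $Y_i=\alpha_i+\theta_iZ_i+\sum_j\tilde E_{ij}\gamma_{ij}Z_j$ for a hidden network with $\tilde E_{ij}\le E_{ij}$. Under that model the three estimands are those of \citet{lu2024}, and $\tau_\tot$ is the global average treatment effect. In general, $\tau_\tot$ is the derivative of $N^{-1}\sum_i\E Y_i$ with respect to $r_1$, and it need not equal the contrast between treating everyone and no one.
\end{remark}

\noindent{\bf Notation.} For a real random variable, $\|\cdot\|_p$ is the $L^p$ norm under the design. For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $I(\cdot)$ for an indicator, $\Phi$ for the standard normal distribution function, and $\Kol(G)=\sup_x|\Prob(G\le x)-\Phi(x)|$. The constant $C_0\ge1$ in the assumptions does not depend on $N$, and $C$ denotes a constant that depends only on $r_1$ and $C_0$.

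\section{Estimating the average treatment effects}\label{sec:est}

Let $\bs X_1,\ldots,\bs X_N\in\mathbb R^K$ be nonrandom regressors with $N^{-1}\sum_i\bs X_i\bs X_i^\top=\bs I_K$. In eigenvector adjustment they span the constant vector and some leading eigenvectors of $\bs E\bs E^\top$, but our results hold for any choice. For $z=0,1$, let $\hat{\bs\beta}_z$ be the least squares coefficient of $Y_i$ on $\bs X_i$ among units with $Z_i=z$, taken with minimum norm if it is not unique. Put $\hat e_i=Y_i-\bs X_i^\top\hat{\bs\beta}_{Z_i}$. The estimators of \citet{lu2024} are
\[
\hat\tau_\dir=\frac1N\sum_iY_i\Big(\frac{Z_i}{r_1}-\frac{1-Z_i}{r_0}\Big),\qquad
\hat\tau_\ind=\frac1N\sum_{i,j}E_{ij}\hat e_i\Big(\frac{Z_j}{r_1}-\frac{1-Z_j}{r_0}\Big),
\]
and $\hat\tau_\tot=\hat\tau_\dir+\hat\tau_\ind$. The oracle coefficients and residuals are
\[
\bs\beta_z=\frac1N\sum_i\bs X_i\,\E(Y_i\mid Z_i=z),\qquad e_i=Y_i-\bs X_i^\top\bs\beta_{Z_i}.
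\]
For $\star\in\{\ind,\tot\}$, let $\tilde\tau_\star$ be $\hat\tau_\star$ with $e_i$ in place of $\hat e_i$, and let $\sigma_\star^2=\Var(\tilde\tau_\star)$. Let $\sigma_\dir^2=\Var(\hat\tau_\dir)$. We allow $K=0$, meaning $\hat e_i=e_i=Y_i$, which gives the unadjusted Horvitz--Thompson estimators.

We measure interference by the influence matrix $\bs B$, with entries $B_{ij}=\|\delta_jY_i\|_8$.

\begin{assumption}\label{a:out}
$\max_i\|Y_i\|_8\le C_0$ and $\|\bs B\|_\op\le C_0$.
\end{assumption}

\begin{remark}\label{rem:Q}
Let $\bs Q$ be the adjacency matrix of the hidden network with each nonzero row scaled to sum to one. \citet{lu2024} assume $\|\bs Q\|_\op=O(1)$. Given this, Assumption~\ref{a:out} holds for all bounded outcomes with $|\delta_jY_i|=O(Q_{ij})$ uniformly over $j\ne i$. This is their Assumption 1 with additivity deleted. It covers $Y_i=f_i(Z_i,\sum_jQ_{ij}Z_j)$ for uniformly bounded and uniformly Lipschitz $f_i$, including responses with a kink at $r_1$. It also covers outcomes that depend on which neighbors are treated.
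\end{remark}

\begin{assumption}\label{a:dens}
$N\rho_N\ge1/C_0$.
\end{assumption}

\begin{assumption}\label{a:reg}
$\max_i\|\bs X_i\|^2\le C_0K$ and $\max_{i,z}|\bs X_i^\top\bs\beta_z|\le C_0$.
\end{assumption}

Assumption~\ref{a:dens} keeps the average degree away from zero. Assumption~\ref{a:reg} bounds the leverages and the oracle fitted values. For fixed $K$, its second part follows from the first part and Assumption~\ref{a:out}, after enlarging $C_0$. Define
\[
v_N=\frac1{N^2}\sum_j\Big(\sum_iE_{ij}\,\E e_i\Big)^2+\rho_N .
\]

\begin{proposition}\label{prop:var}
Let $\star\in\{\ind,\tot\}$. We have $\E\hat\tau_\dir=\tau_\dir$ and $\E\tilde\tau_\star=\tau_\star$. Under Assumptions~\ref{a:out}--\ref{a:reg}, $\sigma_\dir^2\le C/N$ and $C^{-1}\sigma_\star^2\le v_N\le C(\sigma_\star^2+\rho_N)$.
\end{proposition}

If the regressors span the top $k$ eigenvectors of $\bs E\bs E^\top$, the first term of $v_N$ is at most $C/N$ times the $(k+1)$th eigenvalue. The reduction of variance by adjustment therefore does not depend on additivity.

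\section{Asymptotic normality and confidence interval}\label{sec:clt}

\subsection{Berry--Esseen bound}

\begin{assumption}\label{a:nondeg}
$\sigma_\star^2\ge\rho_N/C_0$.
\end{assumption}

This is the only lower bound on the variance that we need. To locate the non-additivity, let
\[
\mathcal I_j=\{i:\delta_jY_i\text{ is not constant}\}
\]
be the set of units in whose outcomes $Z_j$ interacts with another treatment. Define
\[
\omega_N=\max_j\frac{\sum_{i\in\mathcal I_j}(N_i+1)}{\sum_i(N_i+1)},\qquad
\lambda_N=\frac1N\max_j\Big|\sum_iE_{ij}\,\E e_i\Big| .
\]
Thus $\omega_N$ is the largest degree-weighted share of the population on which one treatment acts non-additively. It is zero under the HATE model. The quantity $\lambda_N$ enters the usual Lindeberg condition. Finally, put
\[
\Gamma_N=\lambda_N+(K+1)\frac{\|\bs E\|_\op}{N}+(\rho_N\omega_N)^{1/2}.
\]

\begin{theorem}\label{thm:main}
(i) Let $\star\in\{\ind,\tot\}$. Under Assumptions~\ref{a:out}--\ref{a:nondeg},
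\[
\Kol\Big(\frac{\hat\tau_\star-\tau_\star}{\sigma_\star}\Big)\le C\,\frac{\Gamma_N}{\sigma_\star}.
\]
(ii) Under Assumption~\ref{a:out}, if $\sigma_\dir^2\ge1/(C_0N)$, then
\[
\Kol\Big(\frac{\hat\tau_\dir-\tau_\dir}{\sigma_\dir}\Big)\le C\Big(\frac{1+\max_j|\mathcal I_j|}{N}\Big)^{1/2}.
\]
\end{theorem}

Part (i) concerns the estimators computed from data, with fitted regression coefficients. It simplifies under common conditions on the network.

\begin{corollary}\label{cor:main}
Let $\star\in\{\ind,\tot\}$, suppose that Assumptions~\ref{a:out}--\ref{a:nondeg} hold, and write $\varepsilon_N=\Kol\{(\hat\tau_\star-\tau_\star)/\sigma_\star\}$.
\begin{itemize}
\item[(i)] If $\max_i\max\{N_i,M_i\}\le C_0N\rho_N$, then $\varepsilon_N\le C(K+1)\rho_N/\sigma_\star$. In particular, $\varepsilon_N\le C(K+1)\rho_N^{1/2}$.
\item[(ii)] If $\|\bs E\|_\op\le C_0N\rho_N$, $(K+1)^2\rho_N\to0$, $\lambda_N=o(\sigma_\star)$ and $\max_j|\mathcal I_j|=o(N)$, then $\varepsilon_N\to0$.
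\item[(iii)] If $K=0$, $\|\bs E\|_\op\le C_0N\rho_N$ and $\sigma_\star^2\ge N\rho_N^2/C_0$, then $\varepsilon_N\le C\{N^{-1/4}+\max_jM_j/(N^{3/2}\rho_N)\}$.
\end{itemize}
\end{corollary}

The last condition in (ii) holds for all outcomes if $\max_jM_j=o(N)$.

\begin{remark}
Under the hypotheses of Theorem 5 of \citet{lu2024}, $K$ is fixed and every $\mathcal I_j$ is empty. Their Assumptions 1--3 and 9 imply our Assumptions~\ref{a:out}--\ref{a:reg}, together with $\rho_N\to0$ and $\|\bs E\|_\op=O(N\rho_N)$. Their Assumptions 7 and 8 imply Assumption~\ref{a:nondeg} and $\lambda_N=o(\sigma_\star)$. Hence their Theorem 5 follows from Corollary~\ref{cor:main}(ii). Their Theorem 1 follows from Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:main}(iii), since their Assumption 4 gives $\max_jM_j=o(N^{3/2}\rho_N)$. Even for additive outcomes, Theorem~\ref{thm:main}(i) weakens the hypotheses of their Theorem 5. It does not use their Assumption 4, and for fixed $K$ it replaces $\|\bs E\|_\op=O(N\rho_N)$ by $\|\bs E\|_\op=o(\|\bs E\|_F)$.
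\end{remark}

\begin{remark}
The difficulty can be seen when all degrees are near $d=N\rho_N$. First differences of order $1/d$ imply only that second differences are $O(1/d)$. Inserting this entrywise bound into a second-order Poincar\'e inequality gives an error of order $d/N^{1/2}$. That is small only where the unadjusted estimator is already consistent. Lemma~\ref{lem:kernel} gains the missing factor $d^{1/2}$ by handling the non-additive terms through the orthogonality of martingale differences.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $r_1=1/2$ and $\varepsilon_N=\Kol\{(\hat\tau_\ind-\tau_\ind)/\sigma_\ind\}$. There are absolute constants $c>0$ and $C_0$ such that each of the following is realized by a sequence of experiments satisfying Assumptions~\ref{a:out}--\ref{a:nondeg}.
\begin{itemize}
\item[(i)] Fix $K\ge1$ and a multiple $M\ge2K$ of $K$. The network is regular with $\rho_N\to1/M$, the outcomes are additive, the $K$ regressors are leading eigenvectors of $\bs E\bs E^\top$, $\lambda_N=\omega_N=0$, and
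\[
\liminf\varepsilon_N\ge c\min\{1,KM^{-1/2}\}.
\]
\item[(ii)] Fix $J\ge1$. The only regressor is the intercept, $\rho_N\to0$, $\|\bs E\|_\op\le C_0N\rho_N$, $\lambda_N=0$, $\omega_N\le1/J$, and $\liminf\varepsilon_N\ge cJ^{-1/2}$. For $J=1$, the limit of the standardized estimator is a standardized half-normal law.
\end{itemize}
\end{theorem}

By part (i) and a diagonal choice of sequences, the condition $(K+1)^2\rho_N\to0$ in Corollary~\ref{cor:main}(ii) cannot be weakened. Part (ii) shows that the term involving $\omega_N$ has the right order. Its network satisfies Assumptions 2--4 of \citet{lu2024}, and its outcomes satisfy the condition in Remark~\ref{rem:Q}. Their theorem would therefore be false if additivity were deleted and no condition on hubs were added.

\subsection{Confidence interval}

Set $\iota_\ind=0$ and $\iota_\tot=1$, and define
\[
\hat V_\star=\frac1{N^2}\sum_j\Big(\frac{Z_j}{r_1^2}+\frac{1-Z_j}{r_0^2}\Big)\Big(\iota_\star Y_j+\sum_iE_{ij}\hat e_i\Big)^2 .
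\]
For the indirect effect, this is the dense-network variance estimator in equation (3) of \citet{yu2026}, which they credit to Lu, Li and Liu, applied to our residuals. It can miss a contribution of order $\rho_N$ from interactions, so we add a correction. Let $\bar{\bs B}$ be the matrix whose $(i,j)$ entry is the maximum of $|\delta_jY_i|$ over all assignments. Given a number $\Lambda$, define
\[
\hat\sigma_\star=\hat V_\star^{1/2}+(\Lambda+\hat\vartheta)\rho_N^{1/2}+\iota_\star\Lambda N^{-1/2},\qquad
\hat\vartheta=\max_i|\bs X_i^\top(\hat{\bs\beta}_1-\hat{\bs\beta}_0)| .
\]

\begin{theorem}\label{thm:ci}
Let $\star\in\{\ind,\tot\}$. Suppose that Assumptions~\ref{a:out}--\ref{a:reg} hold and $\Gamma_N^2=o(v_N)$. Let $\Lambda\ge\max\{\|\bar{\bs B}\|_\op,1/C_0\}$ be nonrandom, possibly depending on $N$. Then, for every $\alpha\in(0,1)$,
\[
\liminf_{N\to\infty}\Prob\big\{|\hat\tau_\star-\tau_\star|\le\Phi^{-1}(1-\alpha/2)\,\hat\sigma_\star\big\}\ge1-\alpha,
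\]
and $\hat\sigma_\star=O_\Prob(v_N^{1/2}+\Lambda\rho_N^{1/2})$.
\end{theorem}

Theorem~\ref{thm:ci} needs no lower bound on the variance. Under the degree condition of Corollary~\ref{cor:main}(i), the requirement $\Gamma_N^2=o(v_N)$ holds whenever $(K+1)^2\rho_N\to0$. The norm $\|\bar{\bs B}\|_\op$ is at most the geometric mean of the largest row sum and the largest column sum of $\bar{\bs B}$. These are the largest total influence that a unit receives and the largest that a unit exerts. If the norm is bounded but no bound is known, any sequence $\Lambda\to\infty$ gives asymptotic coverage.

\section{Application examples}\label{sec:app}

\subsection{Partial interference}

Suppose that the network consists of $M$ disjoint complete groups of a common size of at least two. Merge the groups into $K$ strata of equal size, and regress on the stratum indicators.

\begin{corollary}\label{cor:partial}
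Let $\star\in\{\ind,\tot\}$. Under Assumptions~\ref{a:out} and \ref{a:nondeg}, $\Kol\{(\hat\tau_\star-\tau_\star)/\sigma_\star\}\le CKM^{-1/2}$. If the group averages of $\E Y_i$ are constant within each stratum, then $\sigma_\star^2\le C/M$.
\end{corollary}

\citet{lu2024} obtain the estimation rate $M^{-1/2}$ for additive outcomes and a fixed number of homogeneous strata. Corollary~\ref{cor:partial} allows non-additive outcomes and $o(M^{1/2})$ strata.

\subsection{Local interference in a two-sided marketplace}\label{sec:market}

Let the units be the cells of an $N_R\times N_C$ array of buyers and sellers, with $N_R,N_C\ge2$. Two cells are neighbors if they share a row or a column. Any two outcomes may then depend on a common treatment, so the dependency graph can be complete. We regress on the intercept alone.

\begin{corollary}\label{cor:market}
Let $\star\in\{\ind,\tot\}$. Under Assumptions~\ref{a:out} and \ref{a:nondeg}, $\Kol\{(\hat\tau_\star-\tau_\star)/\sigma_\star\}\le C(N_R^{-1}+N_C^{-1})^{1/2}$. If all row and column averages of $\E Y_i$ are equal, then $\sigma_\star^2\le C(N_R^{-1}+N_C^{-1})$.
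\end{corollary}

The next example has an interaction between the two sides of the market.

\begin{proposition}\label{prop:fail}
Let $r_1=1/2$ and $N_R=N_C=2n\to\infty$. There are outcomes satisfying Assumptions~\ref{a:out}--\ref{a:nondeg} for the indirect effect, with $\|\bar{\bs B}\|_\op\le3$, such that $\E(\delta_jY_i)=0$ for all $i,j$ and $\sigma_\ind^2$ is of exact order $N^{-1/2}$. Both $\hat V_\ind$ and the variance estimator $\hat V_\ind^{\mathrm{EV}}$ of \citet{lu2024} are $O_\Prob(N^{-1})$. Wald intervals based on any fixed multiple of either estimator have coverage tending to zero.
\end{proposition}

Here the best additive approximation to each outcome is a constant. The normal limit in Corollary~\ref{cor:market} therefore cannot be obtained by linearizing the outcomes and applying the additive theory.

\section{Conclusion}\label{sec:con}

The EV-adjusted estimators are approximately normal under first-difference conditions alone, over the whole range of densities covered by the additive theory. The error has sharp dependence on the density, the number of regressors and the reach of non-additive hubs.

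Three questions remain open. Our interval uses the external bound $\Lambda$, and we do not know on which networks it can be replaced by a quantity estimated from data. Assumption~\ref{a:out} excludes responses that jump at the treated fraction $r_1$ when degrees are large. Finally, using more than $\rho_N^{-1/2}$ regressors would require a bias correction, which we have not studied.

\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\bigskip

Section~\ref{sec:A} collects notation and elementary inequalities. Section~\ref{sec:B} proves Proposition~\ref{prop:var}. Section~\ref{sec:C} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Sections~\ref{sec:D} and \ref{sec:E} prove Theorems~\ref{thm:sharp} and \ref{thm:ci}, and Section~\ref{sec:F} proves the results of Section~\ref{sec:app}.

\section{Notation}\label{sec:A}

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Let $s=(r_1r_0)^{1/2}$ and $W_k=(Z_k-r_1)/s$. Then $\E W_k=0$, $\E W_k^2=1$, $|W_k|\asymp1$, and $Z_k/r_1-(1-Z_k)/r_0=W_k/s$.

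For a function $f$ of $\bs Z$, let $\E_kf$ be its expectation over $Z_k$ alone, and put
\[
D_kf=s\,(f|_{Z_k=1}-f|_{Z_k=0})=\E_k(W_kf).
\]
Then $f=\E_kf+W_kD_kf$, the operators $D_k$ commute, and $D_kD_kf=0$. If $u$ does not depend on $Z_k$, then
\begin{equation}\label{eq:ibp}
\E(W_kuf)=\E(uD_kf).
\end{equation}
Let $\mathcal F_k$ be generated by $Z_1,\ldots,Z_k$. The martingale differences of $f$ are
\[
\md_kf=\E(f\mid\mathcal F_k)-\E(f\mid\mathcal F_{k-1})=W_k\,\E(D_kf\mid\mathcal F_{k-1}),
\]
and they satisfy
\begin{equation}\label{eq:var}
\Var(f)=\sum_k\|\md_kf\|_2^2,\qquad \|\md_kf\|_2\le\|D_kf\|_2 .
\end{equation}
For $p\in\{4,8\}$, Burkholder's inequality \citep[Theorem 2.10]{hall1980} states that $\|f-\E f\|_p\lesssim\|\{\sum_k(\md_kf)^2\}^{1/2}\|_p$. With Minkowski's inequality this gives
\begin{equation}\label{eq:burk}
\|f-\E f\|_p^2\lesssim\sum_k\|D_kf\|_p^2 .
\end{equation}
Fixing the value of one treatment increases an $L^p$ norm by at most a constant factor. Also $D_k(fg)=f|_{Z_k=1}D_kg+g|_{Z_k=0}D_kf$. Hence, for $p\ge1$,
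\begin{equation}\label{eq:prod}
\|D_kf\|_p\lesssim\|f\|_p,\qquad
\|D_k(fg)\|_p\lesssim\|f\|_{2p}\|D_kg\|_{2p}+\|g\|_{2p}\|D_kf\|_{2p}.
\end{equation}
Finally, $D_m\E(f\mid\mathcal F_{k-1})$ equals $\E(D_mf\mid\mathcal F_{k-1})$ for $m<k$ and zero otherwise, so
\begin{equation}\label{eq:cond}
\|D_m\E(f\mid\mathcal F_{k-1})\|_p\le\|D_mf\|_p .
\end{equation}

\section{Unbiasedness and variance}\label{sec:B}

\subsection{A general statistic}\label{sec:general}

Let $\bs A$ be a zero-one matrix with $N$ columns, and attach a function $y_i$ of $\bs Z$ to each row $i$. We study
\[
F=\sum_iy_iL_i,\qquad L_i=\sum_kA_{ik}W_k .
\]
Let $H_{ik}=\|D_ky_i\|_8$, and assume that $\|\bs H\|_\op\lesssim1$. Put
\[
a_i=\Big(\sum_kA_{ik}\Big)^{1/2},\qquad t_k=\sum_iA_{ik}y_i,\qquad\mu_k=\E t_k,
\]
so that $\|\bs a\|=\|\bs A\|_F$. With $I_m=\{i:D_my_i\text{ is not constant}\}$, define
\[
\Omega=\max_m\sum_{i\in I_m}a_i^2,\qquad
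\mathcal S=\|\bs\mu\|^2+\|\bs A\|_F^2,\qquad
\kappa^2=\max_k\mu_k^2+\|\bs A\|_\op^2+\Omega .
\]
The matrix $\bs C=\bs A^\top\bs H+\bs H^\top\bs A$ is symmetric with nonnegative entries. It satisfies $\|\bs C\|_\op\lesssim\|\bs A\|_\op$ and $\|\bs C\|_F\lesssim\|\bs A\|_F$. Let $c_k$ be the Euclidean norm of its $k$th row, so that $c_k\lesssim\kappa$. Put
\[
\eta_k=|\mu_k|+c_k+(\bs H^\top\bs a)_k,\qquad\text{so that}\qquad\|\bs\eta\|^2\lesssim\mathcal S .
\]

The variable $L_i^k=L_i-A_{ik}W_k$ does not depend on $Z_k$, and $F=W_kt_k+\sum_iy_iL_i^k$. Therefore
\begin{equation}\label{eq:grad}
D_kF=p_k+\sum_iq_{ik},\qquad p_k=\E_k(W_k^2t_k),\qquad q_{ik}=L_i^kD_ky_i .
\end{equation}

\begin{lemma}\label{lem:first}
For all $i,k,m$,
\begin{gather}
\|D_mt_k\|_4+\|D_mp_k\|_4\lesssim C_{km},\qquad
\|t_k-\mu_k\|_4+\|p_k-\mu_k\|_4\lesssim c_k,\label{eq:p}\\
\|q_{ik}\|_4\lesssim a_iH_{ik},\qquad
\|p_k\|_4+\sum_i\|q_{ik}\|_4\lesssim\eta_k .\label{eq:q}
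\end{gather}
Moreover, $\Var(F)\lesssim\mathcal S\lesssim\Var(F)+\|\bs A\|_F^2$.
\end{lemma}

\begin{proof}
Minkowski's inequality gives $\|D_mt_k\|_4\le(\bs A^\top\bs H)_{km}\le C_{km}$, and \eqref{eq:burk} then bounds $t_k-\mu_k$. The bounds for $p_k$ follow because $p_k-\mu_k=\E_k\{W_k^2(t_k-\mu_k)\}$, $D_kp_k=0$, and $D_mp_k=\E_k(W_k^2D_mt_k)$ for $m\ne k$. By \eqref{eq:burk}, $\|L_i^k\|_8\lesssim a_i$, so H\"older's inequality gives \eqref{eq:q}.

By \eqref{eq:var} and \eqref{eq:q}, $\Var(F)\lesssim\|\bs\eta\|^2\lesssim\mathcal S$. For the other direction, $\E D_kF=\E(W_kF)$, so Bessel's inequality gives $\sum_k(\E D_kF)^2\le\Var(F)$. Since $|\E D_kF-\mu_k|\lesssim c_k+(\bs H^\top\bs a)_k$, we obtain $\|\bs\mu\|^2\lesssim\Var(F)+\|\bs A\|_F^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}\label{sec:embed}

By \eqref{eq:ibp}, $\E(Y_iW_j)/s=\E(\delta_jY_i)$. The difference $Y_i-e_i$ depends only on $Z_i$, and $E_{ii}=0$. This proves unbiasedness.

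Each of $Ns\hat\tau_\dir$, $Ns\tilde\tau_\ind$ and $Ns\tilde\tau_\tot$ is a statistic $F$ of the form above. The respective choices are
\[
(\bs A,\bs y)=(\bs I,\bs Y),\qquad(\bs A,\bs y)=(\bs E,\bs e),\qquad
\bs A=\begin{pmatrix}\bs E\\ \bs I\end{pmatrix},\quad\bs y=\begin{pmatrix}\bs e\\ \bs Y\end{pmatrix}.
\]
We have
\begin{equation}\label{eq:De}
D_ke_i=D_kY_i-s\,I(k=i)\,\bs X_i^\top(\bs\beta_1-\bs\beta_0).
\end{equation}
Hence $\|\bs H\|_\op\lesssim1$ in each case, and $I_m$ consists of the rows that belong to units in $\mathcal I_m$. For the direct effect,
\begin{equation}\label{eq:scaledir}
\mathcal S\lesssim N,\qquad\kappa^2\lesssim1+\max_j|\mathcal I_j| .
\end{equation}

For the other two effects, Assumption~\ref{a:dens} gives $N\lesssim N^2\rho_N$ and $\|\bs E\|_\op\ge1$. Thus $\|\bs A\|_F^2\asymp N^2\rho_N$, $\|\bs A\|_\op\le2\|\bs E\|_\op$ and $\Omega\lesssim N^2\rho_N\omega_N$. Also $\mu_k=\sum_iE_{ik}\E e_i+\iota_\star\E Y_k$, where $|\E Y_k|\le C_0$. It follows that
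\begin{equation}\label{eq:scale}
\mathcal S\asymp N^2v_N,\qquad\kappa\lesssim N\Gamma_N .
\end{equation}
The variance bounds now follow from Lemma~\ref{lem:first}. \qed

\medskip
We record one more consequence. Since $|\E e_i|\lesssim1$ and $\|\bs E\|_F^2\le N\|\bs E\|_\op^2$, we have $v_N\lesssim\|\bs E\|_\op^2/N$. Therefore
\begin{equation}\label{eq:K}
KN^{-1/2}\lesssim\Gamma_N/v_N^{1/2}.
\end{equation}

\section{Proof of the normal approximation}\label{sec:C}

\subsection{Preliminary results}

For a function $F$ of $\bs Z$, define
\[
b_k=\E(D_kF\mid\mathcal F_{k-1}),\qquad T=\sum_kb_kD_kF,\qquad T'=\sum_kW_k|b_k|D_kF .
\]

\begin{lemma}\label{lem:stein}
Let $F$ and $R$ be any functions of $\bs Z$ with $\E F=0$ and $\Var(F)=1$. Then
\[
\Kol(F+R)\lesssim\Var(T)^{1/2}+\|T'\|_2+\E|R|+\Big(\sum_k\|D_kR\|_2^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $x$. Stein's equation
\[
f'(w)=wf(w)+I(w\le x)-\Phi(x)
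\]
has an absolutely continuous solution $f$ such that $|f|\le1$, $|wf(w)|\le1$, and $wf(w)$ is nondecreasing \citep[Lemmas 2.2 and 2.3]{chen2011}. We use the equation to define $f'$ at every point, so $|f'|\le2$. The function $h(w)=wf(w)+I(w>x)$ is nondecreasing, $|h|\le2$, and $|f'(u)-f'(w)|\le|h(u)-h(w)|$ for all $u,w$.

Let $G=F+R$. For a given $k$, write $G^z=G|_{Z_k=z}$, and note that $G$ is one of $G^0,G^1$. Then
\begin{equation}\label{eq:chain}
|D_kf(G)-f'(G)D_kG|=s\Big|\int_{G^0}^{G^1}\{f'(u)-f'(G)\}\,du\Big|\le s^{-1}D_kG\;D_kh(G).
\end{equation}
Since $F=\sum_kW_kb_k$, \eqref{eq:ibp} gives $\E\{Ff(G)\}=\sum_k\E\{b_kD_kf(G)\}$. Stein's equation now yields
\begin{align*}
\Prob(G\le x)-\Phi(x)={}&\E\Big\{f'(G)\Big(1-T-\sum_kb_kD_kR\Big)\Big\}-\E\{Rf(G)\}\\
&-\sum_k\E\big[b_k\{D_kf(G)-f'(G)D_kG\}\big].
\end{align*}
By \eqref{eq:chain}, the last sum is at most $s^{-1}\sum_k\E\{|b_k|(D_kF+D_kR)D_kh(G)\}$ in absolute value. The variable $|b_k|D_kF$ does not depend on $Z_k$. By \eqref{eq:ibp}, the part containing $D_kF$ therefore equals $s^{-1}\E\{T'h(G)\}$. The part containing $D_kR$ is at most $4\sum_k\E|b_kD_kR|$. The lemma follows from the Cauchy--Schwarz inequality and $\E T=\sum_k\E b_k^2=1$.
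\end{proof}

The next inequality uses the orthogonality argument behind the variance drop lemma of \citet{madiman2007}; see \citet{gavinsky2015} for related tail bounds. In our version, each $f_\ell$ may depend on all treatments.

\begin{lemma}\label{lem:orth}
Let $(f_\ell)$ be a finite family of functions of $\bs Z$ with $\|f_\ell\|_2\le w_\ell x_\ell$, where $w_\ell,x_\ell\ge0$. For any index sets $\mathcal J_1,\ldots,\mathcal J_N$,
\[
\sum_m\Big\|\md_m\sum_{\ell\in\mathcal J_m}f_\ell\Big\|_2^2\le\Big(\max_m\sum_{\ell\in\mathcal J_m}w_\ell^2\Big)\sum_\ell x_\ell^2 .
\]
\end{lemma}

\begin{proof}
Discard the indices with $w_\ell=0$, for which $f_\ell=0$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{\ell\in\mathcal J_m}\md_mf_\ell\Big)^2\le\Big(\sum_{\ell\in\mathcal J_m}w_\ell^2\Big)\sum_\ell\frac{(\md_mf_\ell)^2}{w_\ell^2}.
\]
Take expectations, sum over $m$, and use $\sum_m\|\md_mf_\ell\|_2^2=\Var(f_\ell)\le w_\ell^2x_\ell^2$.
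\end{proof}

\subsection{Concentration of the Stein kernel}

In this subsection $F$ is the statistic of Section~\ref{sec:general}, without standardization.

\begin{lemma}\label{lem:second}
For all $i,k,m$,
\begin{equation}\label{eq:Dq}
\|D_mq_{ik}\|_4\lesssim A_{im}H_{ik}+a_iH_{im}I(i\in I_k\cap I_m).
\end{equation}
Moreover, $\|D_kF\|_4^2+\sum_m\|D_mD_kF\|_4^2\lesssim\kappa^2$ for every $k$.
\end{lemma}

\begin{proof}
For $m=k$ the left side of \eqref{eq:Dq} is zero. For $m\ne k$, \eqref{eq:prod} bounds it by a constant times $A_{im}H_{ik}+a_i\|D_mD_ky_i\|_8$. The function $D_mD_ky_i=D_kD_my_i$ vanishes unless $i\in I_k\cap I_m$, and its $L^8$ norm is $\lesssim H_{im}$ by \eqref{eq:prod}. This proves \eqref{eq:Dq}.

By \eqref{eq:grad}, \eqref{eq:p} and \eqref{eq:Dq}, $\|D_mD_kF\|_4\lesssim C_{km}+\sum_{i\in I_k}a_iH_{im}$. Hence
\[
\sum_m\|D_mD_kF\|_4^2\lesssim c_k^2+\|\bs H\|_\op^2\Omega\lesssim\kappa^2 .
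\]
If $i\notin I_k$, then $D_ky_i$ is constant and $\E q_{ik}=0$. Therefore
\[
|\E D_kF|\lesssim|\mu_k|+c_k+\sum_{i\in I_k}a_iH_{ik}\le|\mu_k|+c_k+\|\bs H\|_\op\Omega^{1/2}\lesssim\kappa .
\]
Applying \eqref{eq:burk} to $D_kF$ gives $\|D_kF\|_4\lesssim\kappa$.
\end{proof}

\begin{lemma}\label{lem:kernel}
$\Var(T)+\|T'\|_2^2\lesssim\kappa^2\mathcal S$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We decompose $T$ in a different way for each treatment. For random vectors $\bs u,\bs v\in\mathbb R^N$, define the symmetric bilinear expression
\[
[\bs u,\bs v]=\frac12\sum_k\big\{u_k\E(v_k\mid\mathcal F_{k-1})+v_k\E(u_k\mid\mathcal F_{k-1})\big\}.
\]
By H\"older's inequality, \eqref{eq:prod} and \eqref{eq:cond},
\begin{equation}\label{eq:form}
\|[\bs u,\bs v]\|_2\le\sum_k\|u_k\|_4\|v_k\|_4,\qquad
\|D_m[\bs u,\bs u]\|_2\lesssim\sum_k\|u_k\|_4\|D_mu_k\|_4 .
\end{equation}
Let $\bs g=(D_kF)_k$, $\bs p=(p_k)_k$ and $\bs q_i=(q_{ik})_k$. Then $\bs g=\bs p+\sum_i\bs q_i$ and $T=[\bs g,\bs g]$. For each $m$, put $\bs u^m=\bs p+\sum_{i\notin I_m}\bs q_i=\bs g-\sum_{i\in I_m}\bs q_i$. Expanding $[\bs u^m,\bs u^m]$ gives
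\[
T=2T_{1m}-T_{2m}+T_{3m},
\]
where
\[
T_{1m}=\sum_{i\in I_m}[\bs q_i,\bs g],\qquad
T_{2m}=\sum_{i,i'\in I_m}[\bs q_i,\bs q_{i'}],\qquad
T_{3m}=[\bs u^m,\bs u^m].
\]
We use the $m$th decomposition for the $m$th martingale difference of $T$. By \eqref{eq:var},
\begin{equation}\label{eq:three}
\Var(T)\lesssim\sum_m\|\md_mT_{1m}\|_2^2+\sum_m\|\md_mT_{2m}\|_2^2+\sum_m\|D_mT_{3m}\|_2^2 .
\end{equation}

{\bf Step 2.} We bound the first two sums in \eqref{eq:three}. The summands of $T_{1m}$ and $T_{2m}$ do not depend on $m$, so Lemma~\ref{lem:orth} applies. By \eqref{eq:q} and \eqref{eq:form}, $\|[\bs q_i,\bs g]\|_2\lesssim a_i(\bs H\bs\eta)_i$. Taking $w_i=a_i$ and $\mathcal J_m=I_m$ gives
\[
\sum_m\|\md_mT_{1m}\|_2^2\lesssim\Omega\|\bs H\bs\eta\|^2\lesssim\Omega\mathcal S .
\]
In the same way, $\|[\bs q_i,\bs q_{i'}]\|_2\lesssim w_{ii'}^2$, where $w_{ii'}^2=a_ia_{i'}(\bs H\bs H^\top)_{ii'}$. For any set $I$ of rows, $\sum_{i,i'\in I}w_{ii'}^2\le\|\bs H\|_\op^2\sum_{i\in I}a_i^2$. Apply Lemma~\ref{lem:orth} to pairs, with $\mathcal J_m=I_m\times I_m$ and $x_{ii'}$ a constant multiple of $w_{ii'}$. We obtain
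\[
\sum_m\|\md_mT_{2m}\|_2^2\lesssim\Omega\|\bs a\|^2\le\Omega\mathcal S .
\]

{\bf Step 3.} We bound the third sum. By \eqref{eq:q}, $\|u_k^m\|_4\lesssim\eta_k$. The vector $\bs u^m$ contains only rows $i\notin I_m$, for which the second term of \eqref{eq:Dq} vanishes. Thus
\[
\|D_mu_k^m\|_4\lesssim C_{km}+\sum_iA_{im}H_{ik}\lesssim C_{km}.
\]
By \eqref{eq:form}, $\|D_mT_{3m}\|_2\lesssim(\bs C\bs\eta)_m$. The third sum is therefore $\lesssim\|\bs C\bs\eta\|^2\lesssim\|\bs A\|_\op^2\mathcal S$. This proves $\Var(T)\lesssim\kappa^2\mathcal S$.

{\bf Step 4.} We bound $T'$. Let $\zeta_k=|b_k|D_kF$, which does not depend on $Z_k$. For $k\ne m$, two applications of \eqref{eq:ibp} give $\E(W_kW_m\zeta_k\zeta_m)=\E(D_m\zeta_k\,D_k\zeta_m)$. Hence
\[
\|T'\|_2^2\le\sum_k\Big(\|\zeta_k\|_2^2+\sum_m\|D_m\zeta_k\|_2^2\Big).
\]
We have $\|\zeta_k\|_2\le\|D_kF\|_4^2$. Since $\big|D_m|b_k|\big|\le|D_mb_k|$, \eqref{eq:prod} and \eqref{eq:cond} give $\|D_m\zeta_k\|_2\lesssim\|D_kF\|_4\|D_mD_kF\|_4$. By Lemma~\ref{lem:second} and \eqref{eq:q},
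\[
\|T'\|_2^2\lesssim\kappa^2\sum_k\|D_kF\|_4^2\lesssim\kappa^2\mathcal S .\qedhere
\]
\end{proof}

\subsection{The regression error}

\begin{lemma}\label{lem:reg}
Suppose that Assumptions~\ref{a:out} and \ref{a:reg} hold and $K^2\le N$. There are an event $\mathcal E$ and a function $R$ of $\bs Z$ such that $Ns(\hat\tau_\star-\tilde\tau_\star)=R$ on $\mathcal E$ for $\star\in\{\ind,\tot\}$, and
\begin{gather*}
\Prob(\mathcal E^c)\lesssim K^2/N,\qquad
\E\{\|\hat{\bs\beta}_z-\bs\beta_z\|^2I(\mathcal E)\}\lesssim K/N,\\
\E|R|+\Big(\sum_k\|D_kR\|_2^2\Big)^{1/2}\lesssim K\|\bs E\|_\op .
\end{gather*}
\end{lemma}

\begin{proof}
The case $K=0$ is trivial. Otherwise let $J_{iz}=I(Z_i=z)$ and $L_i=\sum_kE_{ik}W_k$, and define
\[
\bs G_z=\frac1N\sum_iJ_{iz}\bs X_i\bs X_i^\top,\qquad
\bs U_z=\frac1N\sum_iJ_{iz}e_i\bs X_i,\qquad
\bs V_z=\sum_iJ_{iz}L_i\bs X_i .
\]
Then $\E\bs G_z=r_z\bs I$. The definition of $\bs\beta_z$ gives $\E\bs U_z=\bs0$, and $E_{ii}=0$ gives $\E\bs V_z=\bs0$.

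The matrix $\bs G_z$ is a sum of $N$ independent terms of Frobenius norm at most $C_0K/N$. Hence $\E\|\bs G_z-r_z\bs I\|_F^2\lesssim K^2/N$. Let $\mathcal K_z$ be the closed convex set of symmetric matrices whose eigenvalues are all at least $r_z/2$, and let $\mathcal E=\{\bs G_0\in\mathcal K_0,\ \bs G_1\in\mathcal K_1\}$. Markov's inequality gives the bound on $\Prob(\mathcal E^c)$.

Let $\bs\Psi_z$ be the inverse of the Frobenius projection of $\bs G_z$ onto $\mathcal K_z$. The projection is $1$-Lipschitz, and inversion is $4r_z^{-2}$-Lipschitz on $\mathcal K_z$. For every assignment we therefore have
\begin{equation}\label{eq:psi}
\|\bs\Psi_z\|_\op\lesssim1,\qquad\|D_k\bs\Psi_z\|_\op\lesssim K/N .
\end{equation}
On $\mathcal E$, $\hat{\bs\beta}_z-\bs\beta_z=\bs\Psi_z\bs U_z$. Hence, on $\mathcal E$, the difference $Ns(\hat\tau_\star-\tilde\tau_\star)=\sum_i(\hat e_i-e_i)L_i$ equals
\[
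R=-\sum_{z=0}^1\bs V_z^\top\bs\Psi_z\bs U_z .
\]

Fix $z$ and drop it from $\bs U,\bs V,\bs\Psi$. For a random vector $\bs f$, write $\mathcal D(\bs f)^2=\sum_{k,l}\|D_kf_l\|_4^2$. By Minkowski's inequality and \eqref{eq:burk}, if $\E\bs f=\bs0$, then
\begin{equation}\label{eq:vec}
\big\|\,\|\bs f\|\,\big\|_4^2+\sum_k\big\|\,\|D_k\bs f\|\,\big\|_4^2\lesssim\mathcal D(\bs f)^2 .
\end{equation}
Let $\bs x_l=(|X_{il}|)_i$, so that $\|\bs x_l\|^2=N$. Since $\|e_i\|_4\lesssim1$, we have $\|D_k(J_{iz}e_i)\|_4\lesssim B_{ik}+I(i=k)$. This and $\|L_k\|_4\lesssim N_k^{1/2}$ give
\[
\|D_kU_l\|_4\lesssim N^{-1}\{(\bs B+\bs I)^\top\bs x_l\}_k,\qquad
\|D_kV_l\|_4\lesssim(\bs E^\top\bs x_l)_k+|X_{kl}|N_k^{1/2}.
\]
As $N_k\le\|\bs E\|_\op^2$, it follows that
\[
\mathcal D(\bs U)^2\lesssim K/N,\qquad\mathcal D(\bs V)^2\lesssim KN\|\bs E\|_\op^2 .
\]
Together with \eqref{eq:psi} and \eqref{eq:vec}, these give the bounds on $\hat{\bs\beta}_z-\bs\beta_z$ and $\E|R|$. Finally, with superscripts denoting the value of $Z_k$,
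\[
D_k(\bs V^\top\bs\Psi\bs U)=(D_k\bs V)^\top\bs\Psi^1\bs U^1+(\bs V^0)^\top(D_k\bs\Psi)\bs U^1+(\bs V^0)^\top\bs\Psi^0D_k\bs U .
\]
H\"older's inequality, \eqref{eq:psi} and \eqref{eq:vec} yield
\[
\sum_k\|D_k(\bs V^\top\bs\Psi\bs U)\|_2^2\lesssim\mathcal D(\bs U)^2\mathcal D(\bs V)^2(1+K^2/N)\lesssim K^2\|\bs E\|_\op^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For (i), Proposition~\ref{prop:var} and Assumption~\ref{a:nondeg} give $v_N\asymp\sigma_\star^2$. By \eqref{eq:K}, $KN^{-1/2}\lesssim\Gamma_N/\sigma_\star$. The claim is therefore trivial if $K^2>N$, and we may assume $K^2\le N$.

Let $F=Ns\tilde\tau_\star$, and take $R$ and $\mathcal E$ from Lemma~\ref{lem:reg}. On $\mathcal E$, the standardized estimator equals $(F-\E F+R)/(Ns\sigma_\star)$. Apply Lemma~\ref{lem:stein} to $(F-\E F)/(Ns\sigma_\star)$ and $R/(Ns\sigma_\star)$. This scaling divides $T$ and $T'$ by $(Ns\sigma_\star)^2$. By Lemmas~\ref{lem:kernel} and \ref{lem:reg},
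\[
\Kol\Big(\frac{\hat\tau_\star-\tau_\star}{\sigma_\star}\Big)\lesssim
\frac{\kappa\mathcal S^{1/2}}{N^2\sigma_\star^2}+\frac{K\|\bs E\|_\op}{N\sigma_\star}+\frac{K^2}{N}.
\]
Each term is $\lesssim\Gamma_N/\sigma_\star$: the first by \eqref{eq:scale}, the second by the definition of $\Gamma_N$, and the third because $K^2/N\le KN^{-1/2}$.

For (ii), use the same argument with $F=Ns\hat\tau_\dir$, $R=0$ and \eqref{eq:scaledir}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

We always have $|\mathcal I_j|\le M_j+1$ and $\lambda_N\lesssim\max_jM_j/N$. Under the condition in (i), these give $\lambda_N\lesssim\rho_N$ and $\omega_N\lesssim(N\rho_N)^2/(N^2\rho_N)=\rho_N$. Also $\|\bs E\|_\op\le(\max_iN_i\max_jM_j)^{1/2}\lesssim N\rho_N$. Hence $\Gamma_N\lesssim(K+1)\rho_N$, which proves (i).

Now suppose that $\|\bs E\|_\op\le C_0N\rho_N$. Then $\sum_i(N_i+1)^2=\|(\bs E+\bs I)\bs1\|^2\lesssim N^3\rho_N^2$, and the Cauchy--Schwarz inequality gives
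\[
\omega_N\lesssim\big(\max_j|\mathcal I_j|/N\big)^{1/2}.
\]
Since $\Gamma_N/\sigma_\star\lesssim\lambda_N/\sigma_\star+(K+1)\rho_N^{1/2}+\omega_N^{1/2}$, this proves (ii). For (iii), the inequality $M_j\le\|\bs E\|_\op^2$ gives $\omega_N\lesssim N^{1/2}\rho_N$. Thus $\Gamma_N\lesssim\max_jM_j/N+N^{1/4}\rho_N$, and we divide by $\sigma_\star\gtrsim N^{1/2}\rho_N$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:D}

Here $s=1/2$ and the $W_j$ are independent uniform signs. In both constructions $\E(Y_i\mid Z_i)=0$. Hence $\bs\beta_z=\bs0$, $e_i=Y_i$ and $\lambda_N=0$. We write $L_i=\sum_jE_{ij}W_j$ and let $n\to\infty$, discarding finitely many $n$ where needed.

\medskip\noindent{\bf Part (i).} Take $M$ disjoint complete groups of size $n$, and merge them into $K$ equal strata. Let $\bs X_i$ be $K^{1/2}$ times the vector of stratum indicators. Each regressor is an eigenvector of $\bs E\bs E^\top$ for its largest eigenvalue. Put $Y_i=L_i/(n-1)$. These outcomes are additive, with $|Y_i|\le1$, $\|\bs B\|_\op=2$ and $\tau_\ind=2$.

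For a group $g$, let $S_g=n^{-1/2}\sum_{j\in g}W_j$. For $i\in g$ we have $L_i=n^{1/2}S_g-W_i$, so
\[
\tilde\tau_\ind=\frac2M\sum_g\frac{(n-2)S_g^2+1}{n-1}.
\]
Thus $\sigma_\ind^2\to8/M$ while $\rho_N\to1/M$, and Assumptions~\ref{a:out}--\ref{a:nondeg} hold with an absolute constant.

Let $\mathrm{RSS}$ be the sum of squared deviations of the $L_i$ from their means in the $2K$ cells formed by stratum and treatment arm. Then $\hat\tau_\ind=2\,\mathrm{RSS}/\{Mn(n-1)\}$. We have $|n^{-1/2}L_i-S_g|=n^{-1/2}$ for $i\in g$, and the treated fraction in each group tends to $1/2$ in probability. Writing $\bar S_g$ for the average of the $S_{g'}$ over the stratum of $g$, we obtain
\[
n^{-2}\mathrm{RSS}=\sum_g(S_g-\bar S_g)^2+o_\Prob(1)\xrightarrow{d}\chi^2_\nu,\qquad\nu=M-K .
\]
Evaluating the distribution function of the standardized estimator at zero gives
\[
\liminf\varepsilon_N\ge\Prob(\chi_\nu^2\le M)-\tfrac12\ge\Prob(\nu<\chi_\nu^2\le\nu+K).
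\]
The second inequality holds because the median of a gamma law is below its mean \citep{chen1986}. By Stirling's formula, the $\chi_\nu^2$ density is at least $c\nu^{-1/2}$ on $[\nu,\nu+\nu^{1/2}]$, for an absolute $c>0$. The last probability is therefore at least $c\min\{1,KM^{-1/2}\}$.

\medskip\noindent{\bf Part (ii).} The network consists of $J$ disjoint copies of the following block. A block has $n^2$ complete groups of size $n^3$. Call $n$ units of its first group hubs, and set $E_{im}=1$ for every hub $m$ and every unit $i$ in the other groups of the block. Then $N=Jn^5$, $N\rho_N\sim n^3$, and $\|\bs E\|_\op\le n^3+(n\cdot n^5)^{1/2}=2n^3$.

Within a block, let $P$ be $n^{-1/2}$ times the sum of $W_m$ over the hubs. Let $S_i$ be $n^{-3/2}$ times the sum of $W_j$ over the other members of the group of $i$. Set $Y_i=0$ in the first group, and
\[
Y_i=n^{-5/2}|P|\tanh(S_i)
\]
in the other groups. Since $|P|\le n^{1/2}$, we have $|Y_i|\le1$ and $|\delta_jY_i|\le2n^{-3}E_{ij}$. Hence $\|\bs B\|_\op\le4$. Each $\mathcal I_j$ lies in one block, so $\omega_N\le1/J$.

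Outside the first group, $L_i=n^{3/2}(S_i+P/n)$. The contribution of a block to $F=\sum_iY_iL_i$ is therefore $n^4|P|\,\Xi_n$, where
\[
\Xi_n=n^{-5}\sum_i(S_i+P/n)\tanh(S_i)
\]
and the sum runs over the block without its first group. The group averages of $S_i\tanh(S_i)$ are independent and identically distributed, with bounded fourth moments. Their mean tends to $c_0=\E\{\xi\tanh(\xi)\}>0$, where $\xi$ is standard normal. Hence $\Xi_n\to c_0$ in $L^4$, and
\[
n^{-4}F\xrightarrow{d}c_0\sum_{j=1}^J|\xi_j|
\]
for independent standard normal $\xi_j$, with convergence of the first two moments. Since $N^2\rho_N\sim Jn^8$, we get $\sigma_\ind^2/\rho_N\to4c_0^2(1-2/\pi)$, so Assumption~\ref{a:nondeg} holds. By Lemma~\ref{lem:reg}, $\hat\tau_\ind-\tilde\tau_\ind=O_\Prob(\rho_N)=o_\Prob(\sigma_\ind)$.

The standardized estimator thus converges to the standardized sum of $J$ half-normal variables. This limit is continuous and bounded below, so its Kolmogorov distance from the normal law is positive for every $J$. For independent copies of a non-lattice variable with skewness $\gamma$, the distribution function of the standardized sum at zero is $1/2+\gamma/\{6(2\pi J)^{1/2}\}+o(J^{-1/2})$ \citep[Section XVI.4, Theorem 1]{feller1971}. The half-normal law has $\gamma>0$. Hence the distance is at least $cJ^{-1/2}$ for all $J$.

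For the comparison with \citet{lu2024} made after the theorem, take the hidden network equal to $\bs E$. Then $\|\bs Q\|_\op=O(1)$, and the column sums of $\bs Q$ are $O(n^2)=o(N^{1/2})$. All squared degrees are at most $n^{10}=o(N^3\rho_N^2)$. Their Assumptions 2--4 therefore hold. \qed

\section{Proof of Theorem~\ref{thm:ci}}\label{sec:E}

Let $F=Ns\tilde\tau_\star$, with the notation of Section~\ref{sec:B}. The oracle version of $\hat V_\star$ is $\tilde V=(Ns)^{-2}\sum_kW_k^2t_k^2$. Put $\vartheta=\max_i|\bs X_i^\top(\bs\beta_1-\bs\beta_0)|\le2C_0$ and
\[
\sigma_+=(\E\tilde V)^{1/2}+(\Lambda+\vartheta)\rho_N^{1/2}+\iota_\star\Lambda N^{-1/2}.
\]

{\bf Step 1.} We show that $\sigma_\star\le\sigma_+$. By \eqref{eq:var}, \eqref{eq:grad} and Minkowski's inequality,
\[
Ns\sigma_\star\le\Big(\sum_k\E p_k^2\Big)^{1/2}+\Big\{\sum_k\Big(\sum_i\|q_{ik}\|_2\Big)^2\Big\}^{1/2}.
\]
Since $\E W_k^2=1$, Jensen's inequality gives $p_k^2\le\E_k(W_k^2t_k^2)$. The first term is therefore at most $Ns(\E\tilde V)^{1/2}$. Next, $\|q_{ik}\|_2\le a_i\max_{\bs z}|D_ky_i|$. By \eqref{eq:De}, the second term is at most
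\[
s\|(\bar{\bs B}+\vartheta\bs I)^\top(N_i^{1/2})_i\|+s\,\iota_\star\|\bar{\bs B}^\top\bs1\|
\le s(\Lambda+\vartheta)N\rho_N^{1/2}+s\,\iota_\star\Lambda N^{1/2}.
\]
This proves the claim. Since $|W_k|\asymp1$, \eqref{eq:p} gives $\|\bs\mu\|^2\lesssim N^2\E\tilde V\lesssim\mathcal S$. With $\Lambda\ge1/C_0$ and \eqref{eq:scale}, we obtain
\begin{equation}\label{eq:plus}
v_N^{1/2}\lesssim\sigma_+\lesssim v_N^{1/2}+\Lambda\rho_N^{1/2}.
\end{equation}

{\bf Step 2.} We show that $\hat\sigma_\star/\sigma_+\to1$ in probability. By \eqref{eq:prod} and \eqref{eq:p}, $\|D_m(W_k^2t_k^2)\|_2\lesssim\eta_kC_{km}$ for $k\ne m$, and $\|D_m(W_m^2t_m^2)\|_2\lesssim\|t_m\|_4^2\lesssim\kappa\eta_m$. Hence, by \eqref{eq:var} and \eqref{eq:scale},
\[
\Var(\tilde V)\lesssim N^{-4}(\|\bs C\bs\eta\|^2+\kappa^2\|\bs\eta\|^2)\lesssim\Gamma_N^2v_N=o(v_N^2).
\]
Thus $\tilde V^{1/2}-(\E\tilde V)^{1/2}=o_\Prob(v_N^{1/2})$.

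By \eqref{eq:K}, $K^2/N\to0$, so Lemma~\ref{lem:reg} gives $\|\hat{\bs\beta}_z-\bs\beta_z\|=O_\Prob\{(K/N)^{1/2}\}$. It follows that $\hat\vartheta-\vartheta=O_\Prob(KN^{-1/2})=o_\Prob(1)$ and $\|\hat{\bs e}-\bs e\|=O_\Prob(K^{1/2})$. By the triangle inequality,
\[
|\hat V_\star^{1/2}-\tilde V^{1/2}|\lesssim N^{-1}\|\bs E\|_\op\|\hat{\bs e}-\bs e\|=O_\Prob(\Gamma_N)=o_\Prob(v_N^{1/2}).
\]
Hence $\hat\sigma_\star-\sigma_+=o_\Prob(v_N^{1/2})$. With \eqref{eq:plus}, this proves the claim and the stated order of $\hat\sigma_\star$.

{\bf Step 3.} We prove coverage. The ratio $\sigma_\star^2/v_N$ is bounded, so it suffices to consider subsequences along which it converges. If the limit is positive, Assumption~\ref{a:nondeg} eventually holds with some constant, and $\Gamma_N/\sigma_\star\to0$. Theorem~\ref{thm:main} and Steps 1 and 2 then give asymptotic coverage of at least $1-\alpha$. If the limit is zero, Chebyshev's inequality and Lemma~\ref{lem:reg} give $\hat\tau_\star-\tau_\star=o_\Prob(v_N^{1/2})$. By \eqref{eq:plus} and Step 2, the coverage then tends to one. \qed

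\section{Proofs for Section~\ref{sec:app}}\label{sec:F}

\subsection{Proof of Corollaries~\ref{cor:partial} and \ref{cor:market}}

Both networks are regular with degree at least one. In both cases $\|\bs X_i\|^2=K$, and $\bs X_i^\top\bs\beta_z$ is an average of the bounded numbers $\E(Y_j\mid Z_j=z)$. Assumptions~\ref{a:dens} and \ref{a:reg} therefore hold, after enlarging $C_0$. The densities are at most $1/M$ and $N_R^{-1}+N_C^{-1}$, respectively, so Corollary~\ref{cor:main}(i) gives the bounds on $\Kol$.

The mean $\E e_i$ is $\E Y_i$ minus its stratum average in the first case, and minus its overall average in the second. Under the homogeneity conditions, these means sum to zero over each group, or over each row and each column. Thus $\sum_iE_{ij}\E e_i$ equals $-\E e_j$ or $-2\E e_j$. It follows that $v_N\lesssim N^{-1}+\rho_N\lesssim\rho_N$, and Proposition~\ref{prop:var} gives the variance bounds. \qed

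\subsection{Proof of Proposition~\ref{prop:fail}}

Index the units by $(a,b)$ with $1\le a,b\le2n$, so that $N=4n^2$ and $\rho_N\sim1/n$. For $a,b\le n$, define
\[
P_a=n^{-1/2}\sum_{b'>n}W_{ab'},\qquad P_b'=n^{-1/2}\sum_{a'>n}W_{a'b},
\]
and let $\phi_a=\tanh(P_a)$ and $\psi_b=\tanh(P_b')$. Set $Y_{ab}=n^{-1/2}\phi_a\psi_b$ for $a,b\le n$, and set all other outcomes to zero.

The variables $P_a$, $P_b'$ and $W_{ab}$ with $a,b\le n$ are mutually independent and symmetric. Hence $\E(\delta_jY_i)=0$ for all $i,j$, and $\E(Y_i\mid Z_i)=0$. So $e_i=Y_i$ and $v_N=\rho_N$. The entries of $\bar{\bs B}$ are at most $2/n$, with at most $2n$ nonzero entries in a row and $n$ in a column. Thus $\|\bar{\bs B}\|_\op\le8^{1/2}<3$.

We have
\[
F=Ns\tilde\tau_\ind=\sum_{a,b\le n}\phi_a\psi_b\big(P_a+P_b'+n^{-1/2}L_{ab}'\big),
\]
where $L_{ab}'$ is the sum of $W_{a'b'}$ over the neighbors of $(a,b)$ with $a',b'\le n$. By independence, $\E(F\sum_b\psi_b)=n^2\,\E(\phi_1P_1)\,\E\psi_1^2$. The sum $\sum_b\psi_b$ has mean zero and variance $n\E\psi_1^2$. The Cauchy--Schwarz inequality then gives
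\[
\Var(F)\ge n^3\{\E(\phi_1P_1)\}^2\,\E\psi_1^2\gtrsim n^3 .
\]
With Proposition~\ref{prop:var}, this shows that $\sigma_\ind^2\asymp\rho_N\asymp N^{-1/2}$.

The estimator $\hat V_\ind^{\mathrm{EV}}$ of \citet{lu2024} is $N^{-2}$ times a sum, with bounded weights, of the squared totals of $\hat e_i$ over the treated neighbors and over the control neighbors of each unit. Both it and $\hat V_\ind$ are therefore at most a constant times
\begin{equation}\label{eq:old}
\frac1{N^2}\sum_j\sum_{z=0}^1\Big\{\sum_iE_{ij}(Y_i-\hat\beta_z)I(Z_i=z)\Big\}^2 .
\end{equation}
For fixed $z$, the variables $Y_iI(Z_i=z)$ are orthogonal, and their second moments are at most $1/n$. Each unit has fewer than $4n$ neighbors, so $\E\{\sum_iE_{ij}Y_iI(Z_i=z)\}^2\le4$. Orthogonality also gives $\hat\beta_z=O_\Prob(n^{-3/2})$. Hence \eqref{eq:old} is $O_\Prob(N^{-1})$.

The resulting Wald intervals have length $o_\Prob(\sigma_\ind)$. By Corollary~\ref{cor:market}, $(\hat\tau_\ind-\tau_\ind)/\sigma_\ind$ is asymptotically standard normal, so their coverage tends to zero. \qed

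\end{document}
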